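# MARS on Duplicated Arms: Almost Logarithmically Many Averages Suffice for Scale-Free Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The MARS algorithm of Khorasani and Weyer scores each arm by the largest of many running averages over random half-samples. It needs no scale parameter, but its guarantee over $n$ rounds asks for $n^2$ averages per arm and for symmetric, light-tailed rewards. We ask what happens when MARS is given several independent copies of every arm. Copies turn out to replace averages at an exponential rate: as long as the numbers of averages in the copies grow, the first-order regret depends only on their product. We determine this regret exactly for continuous rewards with a finite mean. It follows that any number of averages growing faster than $\log n$ matches the regret constant of $n^2$ averages, without knowledge of the horizon. We also show that $O(\log n)$ averages never suffice, however they are divided among copies. Finally, we prove that the exponential distribution is the worst log-concave distribution for the method, and deduce that the regret is logarithmic whenever the best arm is log-concave.

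## 1 Introduction

In a stochastic bandit, an agent picks one of $K$ arms in each of $n$ rounds. Arm $i$ returns an independent draw from an unknown distribution $\nu_i$ with mean $\mu_i$. Let arm 1 be optimal, let $\Delta_i=\mu_1-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$. The regret is

$$R_n=\sum_{i:\Delta_i>0}\Delta_i\,\mathbb E\,T_i(n).$$

Upper Confidence Bound (UCB) methods play the arm with the highest optimistic index. The index usually requires a known range or variance. MARS [1] avoids this through an idea of Hartigan [2]. Each reward enters each of $M$ running averages with probability $1/2$, and the index is the largest average. Suppose the rewards are continuous and symmetric, with centred log-moment generating functions bounded by $\psi_i$. For $M=n^2$, it is shown in [1] that

$$R_n\le\sum_{i:\Delta_i>0}\Big(3+\frac{3\log n}{x_i}\Big)\Delta_i,\qquad x_i=-\log\frac{1+e^{-\psi_i^*(\Delta_i)}}2,\tag{1}$$

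where $\psi_i^*(\Delta)=\sup_{\lambda\ge0}(\lambda\Delta-\psi_i(\lambda))$.

The method has two costs. The first is memory and time: $M$ averages of one sample all fall below the mean with probability about $1/M$, so $M$ must be polynomial in $n$. The second is that this probability is derived from symmetry.

Now list every arm several times and let MARS treat the copies as different arms. Duplicates ordinarily add regret, because every copy of a bad arm must be ruled out separately. For MARS, however, ruling out a copy takes a multiple of $\log M$ pulls, while the chance of losing a copy of the best arm is a power of $M$. Over independent copies the first quantity adds and the second multiplies. This suggests that $B$ copies with $M$ averages each behave like one copy with $M^B$ averages.

We prove that they do. The main obstacle is that a small copy may run for arbitrarily many rounds, so the union bound over time used in [1] is unavailable.

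### 1.1 Related Works

Multiplying failure probabilities over disjoint batches is the idea behind Batch Ensemble [3] and the HulC confidence intervals [4]. Batch Ensemble is the closest algorithm to ours. It stores $O(\log n)$ batch means, and its regret bound is of order $\log^2 n$.

RMM-UCB [5] extends MARS to symmetric heavy-tailed rewards. It uses about $t\log^2t$ resamples in round $t$ and also has a $\log^2 n$ bound. VT-UCB [6] has logarithmic regret for integrable rewards, under a condition on the best arm that includes symmetry. Its index is computed from the stored rewards, and the proved coefficient of $(\sigma_i^2/\Delta_i)\log n$ exceeds $10^7$. Other algorithms use a known kurtosis bound [7] or moment bound [8].

Fan and Glynn [9] showed that misspecified UCB methods can have polynomial regret, with large-deviation exponents. The effect of asymmetry on sign-perturbation confidence regions is studied in [10].

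Several ingredients below are known. The factor $2/(1+e^{x})$ is an e-variable for symmetry [11]. Our regret constant is a generalized mutual information in the sense of [12], and sign-flip tests are linked to codes in [13]. The log-concave comparison uses the sign-change method of [14, 15] and is related to Grünbaum's inequality [16].

### 1.2 Contributions

We find the exact first-order regret of MARS with copies (Theorem 4). It depends on the sizes of the copies only through their product. Within this family of algorithms, logarithmic regret on all Gaussian instances is possible if and only if the allowed number of averages grows faster than $\log n$ (Corollary 1 and Theorem 5).

With this little memory, one horizon-free algorithm satisfies

$$\limsup_{n\to\infty}\frac{R_n}{\log n}\le 2a\sum_{i:\Delta_i>0}\Big(\frac{\sigma_i^2}{\Delta_i}+\Delta_i\Big),$$

and its regret stays logarithmic when the variances $\sigma_i^2$ are infinite. Any $a>1$ works if the best arm is symmetric. For log-concave best arms we identify the critical value of $a$ and prove that it lies between $5/3$ and $2$ (Theorem 3).

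These guarantees are asymptotic for each fixed instance. They are not uniform in the gaps, and we do not claim the information-theoretically optimal constant.

### 1.3 Notation

All reward distributions have a finite mean and no atoms. Logarithms are natural. A quantity is *negligible* if it is $O(M^{-c})$ for every $c$.

An empty subsample has average $+\infty$. This convention replaces the separate randomized rule that [1] uses for the first $\log_2M$ pulls, and "MARS" below means this version.

Section 2 studies the index of a single copy. Section 3 gives the algorithm and its regret, Section 4 works through examples, and Section 5 concludes. The proofs are in the supplement.

## 2 The Randomized Upper Confidence Bound over Time

Let $X,X_1,X_2,\dots$ be i.i.d. with distribution $\nu$ and mean $\mu$, and let $h_{j,r}$ be independent fair bits. After $s$ pulls, the index of a copy of *size* $M$ is

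$$U(s)=\max_{j\le M}\frac{\sum_{r\le s}h_{j,r}X_r}{\sum_{r\le s}h_{j,r}}.$$

We need to know when it falls below a level $m$. Put

$$\tau(m;u)=\inf\{s\ge u:U(s)<m\},\qquad\tau(m)=\tau(m;0),\qquad q_M(m)=\Pr\{\tau(m)<\infty\}.$$

**Definition 1.** *Let $g(x)=\log\frac2{1+e^x}$ and $\Phi(\lambda,m,\rho)=\mathbb E\,e^{\rho g(\lambda(X-m))}$. Define*

$$\gamma(m)=\sup\{\rho\ge0:\Phi(\lambda,m,\rho)\le1\text{ for all }\lambda\ge0\},\qquad C(m)=\sup_{\lambda\ge0}\mathbb E\,g(\lambda(X-m)).$$

By Jensen's inequality, every $\rho<\gamma(m)$ satisfies the condition in the definition. Since $g$ decreases, $\gamma$ is non-increasing and $C$ is non-decreasing. A subscript $i$ will refer to $\nu_i$.

The first theorem gives the probability that the index ever falls under a level below the mean.

**Theorem 1.** *Let $m<\mu$. Then $q_M(m)\to0$ as $M\to\infty$, and the following hold.*

*(a) If $0<\rho<\gamma(m)$, there is $m'\in(m,\mu)$ such that $q_M(m')\le M^{-\rho}$ for all large $M$.*

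*(b) If $\rho>\gamma(m)$, there are $m'<m$ and $\kappa$ such that $\Pr\{\tau(m')\le\kappa\log M\}\ge M^{-\rho}$ for all large $M$.*

*In particular, $\log q_M(m)/\log M\to-\gamma(m)$.*

*Proof.* See Section S1. □

The theorem covers all sample sizes at once and needs only a first moment. The next one gives the time taken to reach a level above the mean.

**Theorem 2.** *Let $m>\mu$. Then $0<C(m)\le\log2$, and the following hold.*

*(a) $\mathbb E\,\tau(m)\le(\log M+2)/C(m)$. Also $\mathbb E\,\tau(m;u)\le\kappa(\log M+2+u)$, with $\kappa$ independent of $M$ and $u$.*

*(b) If $c>C(m)$, there is $m'>m$ such that $\Pr\{\tau(m')>(\log M)/c\}\to1$.*

*Proof.* See Section S2. □

It remains to bound $\gamma$ on useful classes. Let $\rho_*$ be the value of $\gamma(\mu)$ for the exponential distribution.

**Theorem 3.** *If $\nu$ is symmetric, then $\gamma(\mu)\ge1$. If $\nu$ has a log-concave density, then $\gamma(\mu)\ge\rho_*$. Moreover, $1/2<\rho_*<3/5$.*

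*Proof.* See Section S3. □

Numerically, $\rho_*$ is about $0.57$. Let $\mathcal D$ be the class of mixtures of symmetric and log-concave distributions that share one mean. Because $\Phi$ is linear in $\nu$, we have $\gamma(\mu)\ge\rho_*$ on all of $\mathcal D$.

## 3 Algorithm and Regret Bound

A *schedule* specifies, for each horizon $n$, sizes $M_1,\dots,M_B\ge2$ and opening rounds $1=t_1\le\dots\le t_B\le n$.

---

**Algorithm 1** MARS with copies

For $t=1,\dots,n$:

1. For every $b$ with $t_b=t$ and every arm $i$, open a copy $(i,b)$ holding $M_b$ empty subsamples.
2. Select an open copy $(i,b)$ whose largest subsample average is maximal, breaking ties arbitrarily.
3. Pull arm $i$.
4. Add the reward to each subsample of copy $(i,b)$ independently with probability $1/2$.

---

Each subsample is stored as a sum and a count. The algorithm keeps $\sum_bM_b$ averages per arm and updates only one copy in each round.

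**Definition 2.** *A schedule has order $a>0$ if:*

- *(O1) in every round $t\le n$, the product of the sizes $M_b$ with $t_b\le t$ is at least $t^a$;*
- *(O2) $M_1\cdots M_B=n^{a+o(1)}$;*
- *(O3) for each fixed $M$, the number of $b$ with $M_b\le M$ is bounded in $n$.*

MARS with $M=n^2$ is a schedule of order 2 with one copy.

For a *horizon-free* schedule, take a non-decreasing sequence $M_b\to\infty$ with $2\le M_b\le b+1$. Start with one copy, and open further copies whenever they are needed for (O1). Then $B\le1+a\log_2n$ and $M_1\cdots M_B\le(B+1)n^a$, so this schedule has order $a$.

**Theorem 4.** *Let $m_0$ be the largest suboptimal mean and let $\gamma=\gamma_1(m_0)$. For every schedule of order $a$, the following hold.*

*(i) If $a\gamma>1$, then*

$$\lim_{n\to\infty}\frac{R_n}{\log n}=a\sum_{i:\Delta_i>0}\frac{\Delta_i}{C_i(\mu_1)}.\tag{2}$$

*(ii) If $a\gamma\le1$ and the optimal arm is unique, then $R_n=n^{1-a\gamma+o(1)}$.*

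*Proof.* See Section S4. □

Thus many small copies and one large copy have the same constant when they succeed, and the same exponent when they fail.

**Corollary 1.** *Let $f(n)/\log n\to\infty$ and $a>0$. Some horizon-free schedule of order $a$ stores at most $f(n)$ averages per arm for all large $n$.*

*Every schedule of order $a$ satisfies (2) if $\nu_1$ is symmetric and $a>1$, or if $\nu_1\in\mathcal D$ and $a>1/\rho_*$. The constants obey*

$$\frac1{C_i(\mu_1)}\le\min\Big\{\frac1{x_i},\ 2+\frac{2\sigma_i^2}{\Delta_i^2}\Big\}.\tag{3}$$

*If $a<1/\rho_*$, every schedule of order $a$ has polynomial regret on some pair of exponential arms.*

*Proof.* See Section S5. □

With $a=2$, the leading constant is at most two thirds of the one in (1). Symmetry and light tails are no longer required, and the $n^2$ averages are replaced by $f(n)$. The growth condition on $f$ cannot be weakened.

**Theorem 5.** *Consider any schedule with $\sum_bM_b\le c\log n$ for infinitely many $n$. For every $\varepsilon>0$ there is a pair of unit-variance Gaussian arms on which $R_n\ge n^{1-\varepsilon}$ for all sufficiently large such $n$.*

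*Proof.* See Section S6. □

## 4 Examples

The following examples are calculations, not simulations.

**Memory.** Take $a=2$ and $M_b=b+1$. Since $14!<10^{12}<15!$, after $10^6$ rounds each arm has copies of sizes $2,\dots,15$. That is 119 averages, against $10^{12}$ for MARS. Theorem 4 does not say how close the two regrets are at this particular horizon.

**Gaussian arms.** Let $\nu_i=\mathcal N(\mu_i,\sigma^2)$. The variable $e^{g(\lambda(X-\mu_1))}$ has mean one under $\mathcal N(\mu_1,\sigma^2)$. The variational formula for relative entropy therefore gives $C_i(\mu_1)\le\Delta_i^2/(2\sigma^2)$, and by (3) this is sharp as $\Delta_i/\sigma\to0$.

For small gaps, MARS thus pulls arm $i$ about $4\sigma^2\Delta_i^{-2}\log n$ times, whereas (1) has the constant 12. Orders $a$ close to 1 approach the Lai–Robbins constant 2 [17].

**Skewed arms.** Let the best arm pay $\mu+V(E-1)$, where $E$ is standard exponential and $V>0$ is independent and integrable. This distribution lies in $\mathcal D$, and it need not have any moment above the first. Order $a=2$ gives logarithmic regret.

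By contrast, $M=n$ averages in one copy form a schedule of order 1. On exponential arms with a small enough gap, their regret eventually exceeds $n^{2/5}$.

## 5 Conclusion

Duplicating arms reduces the memory of MARS from $n^2$ to barely more than $\log n$ and leaves its regret constant unchanged. The choice $n^2$, made in [1] to simplify the analysis, also turns out to be large enough for every log-concave best arm. Open questions include the finite-horizon choice of copy sizes and the extension to contextual bandits.

# Supplement

The function $g$ is concave, decreasing and 1-Lipschitz. It satisfies $g(0)=0$, $g(x)\le-x/2$ and $g(x)\le\log2-x_+$.

For a given level $m$, write $y_r=X_r-m$ and $G_s(\lambda)=\sum_{r\le s}g(\lambda y_r)$. We put $\ell=\log M$ and write $\Pr_h$ for probability conditional on the rewards.

## S1 Proof of Theorem 1

We use three lemmas.

**Lemma 1.** *(i) For all $\lambda\ge0$, $\Pr_h\{U(s)\ge m\}\le Me^{-G_s(\lambda)}$.*

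*(ii) Let $\varepsilon>0$ and $0<\eta<1/2$, and let $M$ be large enough in terms of $\eta$. If $G_s(\lambda)\le(1-2\eta)\ell$ for all $\lambda\in[0,\ell/\varepsilon]$, then*

$$\Pr\nolimits_h\{U(s)<m-\varepsilon\}\le\exp(-M^{\eta/2}).$$

*Proof.* For one subsample let $S=\sum_{r\le s}h_ry_r$, so that $\mathbb E_he^{\lambda S}=e^{-G_s(\lambda)}$. Its average is at least $m$ exactly when $S\ge0$. Markov's inequality and a union bound give (i).

For (ii), let $Q_\lambda$ have log-density $L=\lambda S+G_s(\lambda)$ with respect to $\Pr_h$. Under $Q_\lambda$ the bits are independent with means $p(\lambda y_r)$, where $p(x)=e^x/(1+e^x)$. The mean of $L$ is $D(\lambda)=\sum_rk(\lambda y_r)$, where

$$k(x)=xp(x)+g(x)=\int_0^xu\,p(u)(1-p(u))\,du\ge\tfrac12x^2p(x)(1-p(x)).$$

The inequality holds because $p(1-p)$ decreases in $|u|$. Hence the variance of $L$ is at most $2D(\lambda)$.

Put $d=(1-\eta)\ell$. Choose $\lambda\le\ell/\varepsilon$ with $D(\lambda)=d$ if possible. Otherwise take $\lambda=\ell/\varepsilon$, where $0\le D(\lambda)<d$ by continuity. By Chebyshev's inequality, the event $|L-D(\lambda)|\le2\sqrt d$ has $Q_\lambda$-probability at least $1/2$.

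For large $M$ we have $G_s(\lambda)\le d-2\sqrt d$, so $\lambda S\ge D(\lambda)-d$ on this event. In both cases $S\ge-\varepsilon$, and the subsample average is at least $m-\varepsilon$. The event has $\Pr_h$-probability at least $\frac12e^{-d-2\sqrt d}\ge M^{\eta/2-1}$. Conditional independence of the $M$ subsamples gives (ii). □

**Lemma 2.** *If $m<\mu$, then $\Pr\{U(s)<m\text{ for some }s\ge M\}$ is negligible.*

*Proof.* Let $y=X-m$. Call $r$ an *outlier* if $|y_r|>\max(r,M)/\ell$. The number $J$ of outliers is a sum of independent indicators, and

$$\mathbb EJ\le\ell\,\mathbb E\big[|y|;\,|y|>M/\ell\big]=o(\ell).$$

Thus $\Pr\{J\ge\ell\}\le(e\,\mathbb EJ/\ell)^\ell$ is negligible. When $J<\ell$, each subsample omits all outliers with conditional probability at least $2^{-\ell}$. The probability that none does is then at most $\exp(-M^{1-\log2})$.

Fix a subsample and let $z_r=h_ry_r\mathbb I\{r\text{ is not an outlier}\}$. By a union bound over subsamples, it suffices to show that the probability of $\sum_{r\le s}z_r<0$ for some $s\ge M$ is negligible. For large $M$, every $r$ satisfies $\mathbb Ez_r\ge c:=\mathbb Ey/4>0$.

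We use the maximal Bennett inequality [18]. If independent centred variables are bounded in absolute value by $\beta$ and have total variance at most $v$, then some partial sum reaches $x$ with probability at most $(ev/(\beta x))^{x/\beta}$.

For $k\ge0$, let $t=2^kM$ and $b_k=2t/\ell$. Apply the inequality to $\mathbb Ez_r-z_r$, $r\le2t$, with $\beta=2b_k$, $x=ct$ and $v=2t\,\mathbb E[y^2;|y|\le b_k]$. A negative sum at some $s\in[t,2t]$ then has probability at most $\epsilon_k^{c\ell/4}$, where

$$\epsilon_k=\frac{e\,\mathbb E[y^2;|y|\le b_k]}{c\,b_k},\qquad\sum_k\epsilon_k\le\frac{2e}c\,\mathbb E\frac{y^2}{\max(|y|,b_0)}.$$

The last expectation tends to zero by dominated convergence. For large $M$, the sum $\sum_k\epsilon_k^{c\ell/4}$ is at most $(\sum_k\epsilon_k)^{c\ell/4}$, which is negligible. □

**Lemma 3.** *If $m<\mu$ and $0<\rho<\gamma(m)$, there is $m''\in(m,\mu)$ with $\Phi(\lambda,m'',\rho)\le1$ for all $\lambda\ge0$.*

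*Proof.* Pick $\rho'\in(\rho,\gamma(m))$. Letting $\lambda\to\infty$ in $\Phi(\lambda,m,\rho')\le1$ gives $2^{\rho'}\Pr\{X<m\}\le1$. Since $\nu$ has no atoms, some $m_1\in(m,\mu)$ has $2^\rho\Pr\{X\le m_1\}<1$. So $\Phi(\lambda,m_1,\rho)\le1$ for large $\lambda$.

The same holds for small $\lambda$, because the derivative at $\lambda=0$ is $-\rho(\mu-m_1)/2<0$. Since $\Phi$ increases with the level, both statements hold at every level below $m_1$.

On the remaining compact range of $\lambda$, strict Jensen gives $\Phi(\lambda,m,\rho)<\Phi(\lambda,m,\rho')^{\rho/\rho'}\le1$. By uniform continuity, this persists at levels slightly above $m$. □

**Convergence to zero.** The average of the first subsample tends to $\mu$ almost surely. So the probability that $U(s)<m$ for some $s\ge N$ is small for large $N$, uniformly in $M$. For fixed $N$, some subsample is still empty at time $N$ with probability tending to one. Hence $q_M(m)\to0$.

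**Part (a).** Choose $\rho'\in(\rho,\gamma(m))$ and a small $\eta>0$ with $\rho'(1-\eta)(1-2\eta)>\rho$. Take $m''$ from Lemma 3 for $\rho'$, and form $y_r$ and $G_s$ at level $m''$. Set $\varepsilon=(m''-m)/2$ and $m'=m''-\varepsilon$.

By Lemma 2 and Lemma 1(ii), $q_M(m')$ is at most a negligible term plus the probability that

$$G_s(\lambda)>(1-2\eta)\ell\quad\text{for some }s\le M\text{ and }\lambda\in[0,\ell/\varepsilon].\tag{4}$$

Let $\lambda_0=M^{-\rho'-1}$. By Markov's inequality, $\lambda_0\sum_{r\le M}|y_r|\le1$ except with probability $O(M^{-\rho'})$. In that case $G_s(\lambda)\le1$ for all $\lambda\le\lambda_0$ and $s\le M$.

For the other values use the grid $(1-\eta)^k\ell/\varepsilon$, $k\ge0$. Every $\lambda\in[\lambda_0,\ell/\varepsilon]$ has a grid point $\lambda'\in[(1-\eta)\lambda,\lambda]$, and only $O(\ell)$ grid points are needed. Since $G_s$ is concave and $G_s(0)=0$, the inequality in (4) implies $G_s(\lambda')>(1-\eta)(1-2\eta)\ell$.

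For each $\lambda'$, the process $e^{\rho'G_s(\lambda')}$ is a nonnegative supermartingale starting at 1. Its maximal inequality bounds the probability of (4) by

$$O(M^{-\rho'})+O(\ell)\,M^{-\rho'(1-\eta)(1-2\eta)}=o(M^{-\rho}).$$

**Part (b).** Some $\lambda>0$ has $\Phi(\lambda,m,\rho)>1$, and by continuity $\Phi(\lambda,m',\rho)>1$ for some $m'<m$. Form $G_s$ at level $m'$.

The increment $\xi=g(\lambda(X-m'))$ has negative mean. By convexity, there is $\rho_0\in(0,\rho)$ with $\mathbb Ee^{\rho_0\xi}=1$ and $d=\mathbb E[\xi e^{\rho_0\xi}]>0$. Let $N$ be the first $s$ with $G_s(\lambda)\ge\log(2M)$. When $N$ is finite, $G_N(\lambda)\le\log(4M)$.

Tilt each reward by $e^{\rho_0\xi}$. Under the tilted distribution, $N\le2\ell/d$ with probability tending to one. Changing measure back gives $\Pr\{N\le2\ell/d\}\ge\frac12(4M)^{-\rho_0}$ for large $M$.

The time $N$ depends only on the rewards, so Lemma 1(i) gives $\Pr_h\{U(N)<m'\}\ge1/2$. For large $M$, therefore,

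$$\Pr\{\tau(m')\le2\ell/d\}\ge\tfrac14(4M)^{-\rho_0}\ge M^{-\rho}.$$

The last claim of the theorem follows because $q_M$ is non-decreasing in the level. □

## S2 Proof of Theorem 2

Let $c_\lambda=\mathbb E\,g(\lambda(X-m))$. Its derivative at zero is $(m-\mu)/2>0$, and $g\le\log2$. This gives the bounds on $C(m)$.

**Part (a).** Fix $\lambda$ with $c_\lambda>0$. Let $E$ be an independent standard exponential variable, and let $N$ be the first $s\ge u$ with $G_s(\lambda)>\ell+E$. By Lemma 1(i), for $s\ge u$,

$$\Pr\nolimits_h\{\tau(m;u)>s\}\le\min\Big\{1,\ \min_{u\le r\le s}Me^{-G_r(\lambda)}\Big\}=\Pr\{N>s\mid\text{rewards}\}.$$

So $\mathbb E\,\tau(m;u)\le\mathbb EN$. The increments of $G_s(\lambda)$ are at most $\log2$. Wald's identity, applied to truncations of $N$, gives

$$c_\lambda\,\mathbb E(N-u)\le\ell+1+\log2+u\lambda\,\mathbb E|X-m|.$$

This proves the second bound. For the first, take $u=0$ and optimize over $\lambda$.

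**Part (b).** Put $s_0=\lfloor\ell/c\rfloor$. If $X<m$ almost surely, then $c>C(m)=\log2$. Some subsample is then empty at time $s_0$ with probability tending to one, which proves the claim.

Otherwise, choose $m_1>m$ with $\Pr\{X>m_1\}>0$, and $\lambda_1>0$ with $\mathbb E\,g(\lambda_1(X-m_1))<0$. By concavity, at levels up to $m_1$ the supremum defining $C$ may be restricted to $[0,\lambda_1]$. Hence $C$ is Lipschitz there, and we can choose $m''\in(m,m_1]$ and $c'$ with $C(m'')<c'<c$.

Form $G_s$ at level $m''$. The strong law holds uniformly over $\lambda\in[0,\lambda_1]$, because $g(\lambda y)$ is $|y|$-Lipschitz in $\lambda$. Also $G_s(\lambda_1)<0$ eventually, and then $G_s(\lambda)<0$ for all $\lambda\ge\lambda_1$. Therefore

$$\limsup_{s\to\infty}\ s^{-1}\sup_{\lambda\ge0}G_s(\lambda)<c'\quad\text{almost surely}.$$

Since $G_s\le s\log2$, it follows that $\max_{s\le s_0}\sup_\lambda G_s(\lambda)\le(c'/c)\ell$ with probability tending to one. Apply Lemma 1(ii) with $2\eta=1-c'/c$ and $\varepsilon=(m''-m)/2$. A union bound over $s\le s_0$ gives the claim with $m'=m''-\varepsilon$. □

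## S3 Proof of Theorem 3

The symmetric case follows from $e^{g(x)}+e^{g(-x)}=2$.

For the rest, let $Z=E-1$ with $E$ standard exponential. Put $\varphi=e^{\rho g}$ and $A_\rho(\theta)=\mathbb E\,\varphi(\theta Z)$. Then $\rho_*$ is the largest $\rho$ with $A_\rho(\theta)\le1$ for all $\theta\ge0$.

**Reduction to the exponential distribution.** Let $Y$ be centred with log-concave density $f$, and let $\rho>0$. We show that $\mathbb E\,\varphi(Y)\le A_\rho(\theta)$ for some $\theta>0$. Taking $Y=\lambda(X-\mu)$ then gives $\gamma(\mu)\ge\rho_*$.

Write $\varphi''=r\,\omega$, where $r(t)=2^\rho\rho(\rho e^t-1)$ is increasing and $\omega(t)=e^t(1+e^t)^{-\rho-2}$ is positive. Let

$$H(t)=\mathbb E(Y-t)_+-\mathbb E(\theta Z-t)_+.$$

Since $\varphi(x)=2^\rho+\int\varphi''(t)(x-t)_+\,dt$, we have $\mathbb E\,\varphi(Y)-A_\rho(\theta)=\int r\omega H$.

The integral $\int\omega H$ is continuous in $\theta$. It is positive at $\theta=0$ by Jensen's inequality, and it tends to $-\infty$ as $\theta\to\infty$. Choose $\theta$ at which it vanishes.

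The density $f_\theta$ of $\theta Z$ is zero below $-\theta$ and log-linear above it. So $\{t>-\theta:f(t)\ge f_\theta(t)\}$ is an interval. Hence $H''=f-f_\theta$ has the weak sign pattern $+,-,+,-$, with some pieces possibly empty.

As $H'(\pm\infty)=0$, the set $\{H'<0\}$ is an interval. As $H(\pm\infty)=0$, there is $t_0$ with $H\ge0$ to its left and $H\le0$ to its right. We may take $t_0$ finite, since a function $H$ of constant sign must vanish. Consequently,

$$\int r\omega H=\int\big(r(t)-r(t_0)\big)\,\omega(t)H(t)\,dt\le0.$$

**A formula for $\theta>1$.** We have

$$1-2^{-\rho}A_\rho(\theta)=\int_0^\infty e^{-t}\big[1-(1+e^{\theta(t-1)})^{-\rho}\big]\,dt.$$

Over the whole real line, the substitution $w=e^{\theta(t-1)}$ and an integration by parts turn this into a beta integral. On $t<0$ we bound the bracket by $\rho w$. The result is

$$A_\rho(\theta)=2^\rho\Big[1-\frac{\Gamma(1-1/\theta)\,\Gamma(\rho+1/\theta)}{e\,\Gamma(\rho)}+\zeta\Big],\qquad0\le\zeta\le\frac{\rho e^{-\theta}}{\theta-1}.\tag{5}$$

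With $\Gamma(0.8)=1.16422\ldots$ and $\Gamma(0.6)=1.48919\ldots$, this gives $A_{3/5}(5)>1.008$. Hence $\rho_*<3/5$.

**The lower bound.** Let $\rho=1/2$ and $A=A_{1/2}$. With $w=e^x$,

$$\varphi''(x)=\frac{\sqrt2\,w(w-2)}{4(1+w)^{5/2}},\qquad\varphi'''(x)=\frac{\sqrt2\,w(10w-4-w^2)}{8(1+w)^{7/2}}.$$

The minimum of $\varphi''$ is at $w=5-\sqrt{21}$ and equals $-0.097\ldots$. The maximum of $\varphi'''$ is at the root $w=1.598\ldots$ of $w^3-36w^2+60w-8$ and equals $0.094\ldots$. So $\varphi''\ge-0.1$ and $\varphi'''\le0.1$. Also $\varphi'''\ge0$ on $[-0.6,0]$. We treat three ranges of $\theta$.

*For $\theta\le0.6$.* Taylor's theorem gives $\varphi(x)\le1-x/4-x^2/32+x_+^3/60$ for $x\ge-0.6$. Since $\mathbb EZ^2=1$ and $\mathbb EZ_+^3=6/e$,

$$A(\theta)\le1-\frac{\theta^2}{32}+\frac{\theta^3}{10e}\le1-0.009\,\theta^2.$$

In particular, $A(0.6)<0.997$.

*For $\theta\ge3$.* By log-convexity, the product of gamma functions in (5) is at least $\Gamma(3/4)^2=1.5016\ldots$. So $A(\theta)\le\sqrt2\,(1-0.3116+0.0125)<0.992$.

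*For $0.6\le\theta\le3$.* Direct integration gives

$$A(1)=\sqrt2\big(\sqrt{1+e^{-1}}-e^{-1}\operatorname{arsinh}\sqrt e\big)<0.992,\qquad A(2)=\sqrt2\big(\sqrt{1+e^{-2}}-e^{-1}\big)<0.992.$$

In this range $\varphi''(\theta Z)\ge0$ whenever $Z\ge1.2$. Thus

$$A''(\theta)\ge-0.1\,\mathbb E[Z^2;Z<1.2]=-0.1\,(1-5.84\,e^{-2.2})>-0.036.$$

On an interval of length $L$, the function $A$ therefore exceeds its chord by at most $0.036L^2/8$. Applying this to $[0.6,1]$, $[1,2]$ and $[2,3]$ gives $A\le0.998$.

Together, the three ranges give $A_{1/2}(\theta)\le1-0.002\min(1,\theta^2)$. As $\rho\to1/2$, both $\varphi$ and $\varphi''$ converge uniformly. Since $\varphi(0)=1$ and $\mathbb EZ=0$, we get $|A_\rho(\theta)-A_{1/2}(\theta)|\le o(1)\min(1,\theta^2)$. Hence $A_\rho\le1$ for some $\rho>1/2$. □

## S4 Proof of Theorem 4

Give every copy its own infinite sequence of rewards and bits, independently of the others. This does not change the distribution of the pulls, and it defines $\tau_{i,b}$ for each copy. Put $\ell_b=\log M_b$, $\Pi_b=M_1\cdots M_b$ and $t_{B+1}=n$. By (O2) and (O3),

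$$B=o(\log n),\qquad\sum_b(\ell_b+2)=(a+o(1))\log n.$$

We use the following observation repeatedly. A copy that is pulled only when its index is at least $m$ receives at most $\tau(m)$ pulls. If this restriction holds from round $u$ on, it receives at most $\tau(m;u)$ pulls.

**Upper bounds.** If $\gamma=0$, the bound $R_n=O(n)$ suffices. Otherwise fix $0<\rho<\gamma$. Take $m'\in(m_0,\mu_1)$ from Theorem 1(a), and let $m\in(m',\mu_1)$.

Let $\beta$ be the first $b$ with $\tau_{1,b}(m)=\infty$, or $B+1$ if there is none. Define $\beta'\le\beta$ in the same way for $m'$.

A copy $(i,b)$ with $b\ge\beta$ is pulled only when its index is at least $m$. If $b\ge\beta'$, the same holds with $m'$. For $b<\beta'\le B$, the restriction at $m'$ holds from round $t_{\beta'}$ on. For a suboptimal arm $i$, therefore,

$$T_i(n)\le\sum_b\Big[\tau_{i,b}(m)+\mathbb I\{\beta>b\}\,\tau_{i,b}(m')+\mathbb I\{\beta'>b\}\,\tau_{i,b}(m';t_{\beta'})\Big].$$

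This is trivially true also when $\beta'=B+1$. The pair $(\beta,\beta')$ is independent of arm $i$, and $\Pr\{\beta>b\}\le q_{M_b}(m)$, where $q$ refers to arm 1. Theorem 2(a) gives

$$\mathbb E\,T_i(n)\le\sum_b\frac{\ell_b+2}{C_i(m)}+2\kappa\sum_b(\ell_b+2)\,q_{M_b}(m)+\kappa\sum_{b=1}^Bb\,t_{b+1}\Pr\{\beta'>b\}.\tag{6}$$

The second sum is $o(\log n)$, by $q_M(m)\to0$ and (O3).

For the third sum, independence, Theorem 1(a) and (O3) give $\Pr\{\beta'>b\}=O(\Pi_b^{-\rho})$, uniformly in $b$ and $n$. Condition (O1) gives $t_{b+1}\le\min(n,2\Pi_b^{1/a})$.

- If $a\gamma>1$, take $\rho>1/a$. Since $\Pi_b\ge2^b$, the third sum is $O(1)$. Now let $m\uparrow\mu_1$. As a supremum of continuous non-decreasing functions, $C_i$ is left-continuous. So (6) gives the upper bound in (2).
- If $a\gamma\le1$, use $t_{b+1}\le2n^{1-a\rho}\Pi_b^\rho$. The third sum is $O(B^2n^{1-a\rho})$. Letting $\rho\uparrow\gamma$ gives the upper bound in (ii).

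**Lower bound in (i).** Fix a suboptimal arm $i$ and $c>C_i(\mu_1)$. Take $m'>\mu_1$ from Theorem 2(b), and put $u=\lceil n/\log^2n\rceil$. Let $F$ be the event that, in some round between $u$ and $n$, all open copies have index below $m'$.

If $F$ fails, every copy pulled from round $u$ on has index at least $m'$. Then $n\le\sum_{k,b}\tau_{k,b}(m';u)$. This sum has expectation $o(n)$ by Theorem 2(a), so $\Pr(F)\to1$.

On $F$, every copy $(i,b)$ with $t_b\le u$ has been pulled at least $\tau_{i,b}(m')$ times. By Theorem 2(b), (O1) and (O3),

$$\mathbb E\,T_i(n)\ge\sum_{b:t_b\le u}\frac{\ell_b}c\Big(\Pr\{\tau_{i,b}(m')>\ell_b/c\}-\Pr(F^c)\Big)\ge\frac{a-o(1)}c\log n.$$

Let $c\downarrow C_i(\mu_1)$.

**Lower bound in (ii).** Fix $\rho>\gamma$. Take $m'<m_0$ and $\kappa$ from Theorem 1(b), valid for $M\ge M_0$. Removing subsamples can only lower the index. So, by (O3), the event

$$\tau_{1,b}(m')\le\kappa\log\max(M_b,M_0)\quad\text{for all }b$$

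has probability at least a constant times $\Pi_B^{-\rho}=n^{-a\rho+o(1)}$.

Now take an arm with mean $m_0$, and the first subsample of its first copy. The random walk $\sum_{r\le s}h_r(X_r-m')$ has positive drift. It therefore stays nonnegative with a positive probability that does not depend on $n$. In that case the index of this copy is always at least $m'$.

The two events are independent. When both occur, arm 1 is pulled only $O(\log n)$ times. Hence $R_n\ge n^{1-a\rho-o(1)}$, and we let $\rho\downarrow\gamma$. □

## S5 Proof of Corollary 1

Let $v(n)=f(n)/(1+a\log_2n)$, which tends to infinity. Set

$$M_b=\max\Big\{2,\ \min\Big(b+1,\ \big\lfloor\inf\{v(n):n\ge2^{(b-1)/a}\}\big\rfloor\Big)\Big\}.$$

This sequence is non-decreasing and unbounded. If copy $b$ is open by round $n$, then $n\ge2^{(b-1)/a}$, so $M_b\le\max(2,v(n))$. Hence $\sum_bM_b\le f(n)$ for large $n$.

Since $\gamma_1(m_0)\ge\gamma_1(\mu_1)$, Theorems 3 and 4 give (2) in both stated cases.

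For (3), let $y=X-\mu_1$ with $X\sim\nu_i$. Jensen's inequality gives

$$\mathbb E\,g(\lambda y)\ge-\log\Big(\tfrac12+\tfrac12e^{\psi_i(\lambda)-\lambda\Delta_i}\Big),$$

so $C_i(\mu_1)\ge x_i$. Also $g(x)=-x/2-\log\cosh(x/2)\ge-x/2-x^2/8$. Optimizing over $\lambda$ gives $C_i(\mu_1)\ge\Delta_i^2/(2\sigma_i^2+2\Delta_i^2)$.

Finally, let $\rho_*<\rho<1/a$, and let $\nu_1$ be exponential with mean 1. Some $\lambda$ has $\Phi(\lambda,1,\rho)>1$. By continuity, $\gamma_1(m_0)\le\rho$ for $m_0<1$ close to 1. Against an exponential arm with mean $m_0$, Theorem 4(ii) gives $R_n\ge n^{1-a\rho-o(1)}$. □

## S6 Proof of Theorem 5

Take the arms $\mathcal N(\Delta,1)$ and $\mathcal N(0,1)$, and put $\eta=\varepsilon/(2c)$. We claim that there are $\Delta\in(0,1/2]$ and $s_0\ge2$ such that a copy of arm 1 of any size $M$ satisfies

$$\Pr\{\tau(-\Delta)\le s_0M\}\ge e^{-\eta M}.\tag{7}$$

*Large copies.* Each reward is below $-\Delta$ with probability greater than $1/8$. After $s=\lceil\log_2(2M)\rceil\le2M$ pulls, no subsample is empty with probability at least $1/2$. So the left side of (7) is at least $8^{-s}/2\ge M^{-3}/128$. This proves (7) for $M\ge M_0$, where $M_0$ does not depend on $\Delta$.

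*Small copies.* Take a copy of size $M_0$ and subtract $\Delta$ from its rewards. The vector of subsample sums is then a centred random walk with nonsingular covariance, and its distribution does not depend on $\Delta$. By the central limit theorem, the probability that it lies in the open negative orthant has a positive limit. By the Hewitt–Savage zero–one law, it visits that orthant infinitely often almost surely.

So the centred index is negative at some time almost surely. We can therefore choose $s_0$ large and $\Delta$ small such that it is below $-2\Delta$ by time $s_0$ with probability at least $e^{-\eta}$. Removing subsamples only lowers the index, so (7) holds for all $M\le M_0$.

Now suppose $\sum_bM_b\le c\log n$. By (7) and independence, with probability at least $n^{-\varepsilon/2}$ every copy $b$ of arm 1 has $\tau_{1,b}(-\Delta)\le s_0M_b$. Independently, as in Section S4, the first copy of arm 2 keeps its index at or above $-\Delta$ with probability bounded away from zero.

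When both events occur, arm 1 receives at most $s_0c\log n$ pulls. Hence $R_n$ is at least a positive constant times $n^{1-\varepsilon/2}$, which exceeds $n^{1-\varepsilon}$ for large $n$. □
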